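\documentclass[onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Sharp Threshold of Graph-Aware Group Testing with Piecewise-Constant Infections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Infections on a contact graph often form piecewise-constant patterns, and recent work uses this structure both to build pools and to decode them. It has not been known how many tests the structure saves, or whether the pools need to depend on the graph. We answer both questions for noiseless non-adaptive exact recovery, including the leading constant. Suppose that at most $K=n^{\theta}$ of $n$ individuals are infected, and that at most $B\le K$ edges join infected to uninfected individuals. Let $\kappa$ be, roughly, the largest number of equal fragments into which $K$ individuals can be separated by cutting $B$ edges. We prove that on every connected sparse graph, and for all $\theta$ outside a set of vanishing measure, the optimal number of tests is $K\log\kappa/(\log 2)^2+o(K\log K)$. The lower bound holds for all designs and decoders, and a polynomial-time design attains it. If the pools must ignore the graph and $n^{\Omega(1)}\le B=o(K)$, the threshold is instead $K\log B/(\log 2)^2$ under a mild non-degeneracy condition. We show that the convex graph total variation decoder attains this second threshold. Consequently, graph-aware pooling brings no first-order gain on bounded-degree trees, whereas on grids it can save an unbounded factor.
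\end{abstract}

\begin{IEEEkeywords}
Non-adaptive group testing, graph-aware pooling, graph total variation, sharp threshold, expander decomposition.
\end{IEEEkeywords}

\section{Introduction}
When a new pathogen spreads, the number of people who need a test quickly outgrows what laboratories can process. Group testing, which goes back to Dorfman~\cite{dorfman}, eases this shortage by testing mixtures of samples, since one negative result clears everyone in the mixture. In the non-adaptive version, all pools are fixed in advance and can be processed in parallel~\cite{survey}.

For a uniformly random set of $K=n^{\theta}$ infected individuals, the cost of non-adaptive exact recovery is understood. Coja-Oghlan et al.~\cite{coja} proved that the threshold is
\begin{equation}\label{eq:classical}
\max\left\{\frac{K\log(n/K)}{\log 2},\ \frac{K\log K}{(\log 2)^2}\right\},
\end{equation}
and Bay et al.~\cite{bay} extended the analysis to all sparsity regimes. The first term counts the possible infected sets. The second is the cost of giving every infected individual a pool that contains no other infection.

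Less is known when infections are correlated. Nikolopoulos et al.~\cite{nikolopoulos} considered a population divided into known families, and gave a non-adaptive design that saves tests when some false positives are tolerated. Ravi and Shomorony~\cite{ravi} studied very sparse Markovian infections along a line, and came within a factor $1/\log 2$ of the entropy bound. Nikpey et al.~\cite{nikpey} bounded the number of tests on several families of edge-faulty graphs. Another line of work restricts the infected set to a given family. Gonen et al.~\cite{gonen} treated zero-error recovery in this setting. Lau et al.~\cite{lau} treated approximate recovery and left exact recovery for future work. They also introduced relaxed decoders for Ising priors, which they evaluated experimentally.

The work closest to ours is that of Li, Chai and Zhang~\cite{li}, who use the contact graph as the only side information. They proposed to sample the entries of the pooling matrix independently from an optimal transport plan, and to decode by penalizing the graph total variation. Their recovery guarantee concerns Bernoulli pools and an integer program, and requires $\mathcal{O}(K\log(n/K))$ tests, which does not improve on~(\ref{eq:classical}). Their lower bound is a counting bound, and the convex program used in their experiments has no recovery guarantee. Three questions therefore remain. How many tests does a piecewise-constant infection require on a given graph? How much is gained by letting the pools depend on the graph? Can the convex decoder be optimal?

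In this work, we answer these questions for infected sets with at most $K$ members and total variation at most $B$. The answers can be understood from the second term of~(\ref{eq:classical}), where $\log K$ appears because each of $K$ individuals can separately be hidden by other infections. A decoder that knows the graph can infer a hidden individual from its neighbors unless it lies on the boundary of the infected set. This replaces $\log K$ by $\log B$. A designer who knows the graph can also arrange for whole blocks of individuals to be hidden or exposed together. This replaces $\log B$ by $\log\kappa$, where $\kappa\le B$ is an isoperimetric quantity that we call the fragmentation number. We prove that no further first-order saving is possible.

Our contributions are as follows:
\begin{itemize}
\item We give a polynomial-time pooling design for every connected graph. With about $K\log\kappa/(\log 2)^2$ pools, it places every uninfected individual in a negative pool with high probability (Theorem~\ref{thm:upper}). It rests on a single partition of the graph that approximates all sets of small total variation at once.
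\item We prove a matching lower bound for all designs and decoders on sparse graphs (Theorem~\ref{thm:lower} and Corollary~\ref{cor:sharp}). To our knowledge, this is the first sharp threshold over all non-adaptive designs for piecewise-constant infections on general contact graphs.
\item We prove that designs which ignore the graph need $K\log B/(\log 2)^2$ tests. Designs with independent entries of small mean need $eK\log B$ tests, however the means depend on the graph (Theorem~\ref{thm:restricted}).
\item We prove that the convex decoder of~\cite{li} achieves exact recovery with about $K\log B/(\log 2)^2$ tests under a constant column weight design (Theorem~\ref{thm:lp}). This combination is optimal among all schemes whose pools ignore the graph.
\end{itemize}

\noindent\textit{Notations:} Logarithms are natural unless a base is shown. For a vertex set $\mathcal{S}$, we write $\partial\mathcal{S}$ for the set of edges with exactly one end in $\mathcal{S}$. Asymptotic statements refer to arbitrary sequences of instances with $n\to\infty$, and ``with high probability'' means with probability $1-o(1)$. Throughout,
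\begin{equation}
\ell=\lceil\log n\rceil,\qquad L=\ell^{7}.
\end{equation}

\section{Problem Formulation}
\subsection{Network and Infection Model}
The contact graph $\mathcal{G}=(\mathcal{V},\mathcal{E})$ is simple and connected, and has $n$ vertices. Let $d_{max}$ be its maximum degree, and let $d$ be the largest average degree of any of its subgraphs. The total variation of $z\in\mathbb{R}^n$ is
\begin{equation}
\mathrm{TV}(z)=\sum_{(j,j')\in\mathcal{E}}|z_j-z_{j'}|.
\end{equation}
If $x$ is the indicator vector of the infected set $\mathcal{I}$, then $\mathrm{TV}(x)=|\partial\mathcal{I}|$. For positive integers $K$ and $B$, we formalize the piecewise-constant signals of~\cite{li} by the family
\begin{equation}
\mathcal{T}_{K,B}=\{\mathcal{I}\subseteq\mathcal{V}: |\mathcal{I}|\le K,\ |\partial\mathcal{I}|\le B\}.
\end{equation}
In a continuous-time susceptible-infected process with unit transmission rates, $|\partial\mathcal{I}|$ is the current rate of new infections. Thus $K$ bounds the number of cases, $B$ bounds the incidence, and $B\ll K$ describes slowly growing outbreaks, such as those on spatial networks.

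For real $W\in[1,n]$, let $s(W,B)$ be the least integer $s$ for which there are disjoint nonempty vertex sets $\mathcal{P}_1,\ldots,\mathcal{P}_N$, called fragments, such that
\begin{equation}\label{eq:fragments}
\max_i|\mathcal{P}_i|\le s,\qquad \sum_i|\mathcal{P}_i|\ge W,\qquad \sum_i|\partial\mathcal{P}_i|\le B.
\end{equation}
The single fragment $\mathcal{V}$ shows that $s(W,B)\le n$. The \emph{fragmentation number} is
\begin{equation}
\kappa(W,B)=\max\left\{1,\frac{W}{s(W,B)}\right\}.
\end{equation}
We use two elementary facts. First, $W/\kappa(W,B)=\min\{W,s(W,B)\}$ is nondecreasing in $W$. Second, $\kappa(W,B)\le B$. Indeed, if $s(W,B)=n$ then $\kappa(W,B)=1$. Otherwise every fragment has a boundary edge, so $N\le B$ and $W\le Bs(W,B)$.

\subsection{Group Testing Model}
A design is a random matrix $M\in\{0,1\}^{m\times n}$ whose rows are the pools. Its distribution may depend on $\mathcal{G}$, $K$ and $B$. The outcome $y_i$ equals $1$ if pool $i$ meets $\mathcal{I}$, and $0$ otherwise. The \emph{candidate set} $\mathcal{U}\supseteq\mathcal{I}$ consists of the individuals that lie in no negative pool. A decoder computes an estimate $\hat{\mathcal{I}}$ from $\mathcal{G}$, $K$, $B$, $M$ and $y$. A design together with a decoder is a \emph{scheme}, and its error probability is
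\begin{equation}
\max_{\mathcal{I}\in\mathcal{T}_{K,B}}\mathbb{P}(\hat{\mathcal{I}}\ne\mathcal{I}).
\end{equation}
A design is \emph{graph-blind} if its distribution is invariant under permutations of the columns. The Bernoulli, constant column weight and doubly regular designs are all graph-blind. The decoder may use the graph even when the design is graph-blind.

\subsection{Problem Statement}
Fix $\delta\in(0,1)$. Let $m^*(K,B)$ be the least number of tests of a scheme with error probability at most $\delta$, and let $m^*_{\mathrm{blind}}(K,B)$ be the same minimum over graph-blind designs. Our goal is to determine both quantities to first order and to attain them in polynomial time.

We assume throughout that $\log K/\log\log n\to\infty$, so that $L=K^{o(1)}$. We call $\mathcal{G}$ \emph{sparse} if $d=K^{o(1)}$. This includes bounded-degree graphs, planar graphs, and preferential attachment graphs with a fixed number of edges per new vertex. In particular, hubs are allowed.

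\section{Partition-Based Pooling Design}
In this section, we divide the population into blocks so that every $\mathcal{I}\in\mathcal{T}_{K,B}$ is nearly a union of few blocks, and then build the pools from the blocks.

The first step is a variant of expander decomposition~\cite{kvv}. The usual decomposition bounds the total number of edges between parts. This is not enough here, because those edges could be concentrated inside the small set $\mathcal{I}$. We need a bound that holds inside every vertex set, and obtain it by local search. Local search was also used in~\cite{ogt} to control inner and outer conductance together.

\begin{proposition}\label{prop:partition}
There is an absolute constant $C$ with the following property. Given $\mathcal{G}$ and a rational $\lambda>0$, one can compute in polynomial time a partition $\Pi$ of $\mathcal{V}$ such that every $\mathcal{S}\subseteq\mathcal{V}$ satisfies
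\begin{align}
\lambda\sum_{\mathcal{P}\in\Pi}\min\{|\mathcal{P}\cap\mathcal{S}|,|\mathcal{P}\setminus\mathcal{S}|\}&\le|\partial\mathcal{S}|,\label{eq:inner}\\
\sum_{\mathcal{P}\in\Pi}|\partial(\mathcal{P}\cap\mathcal{S})|&\le 3|\partial\mathcal{S}|+C\lambda\ell^2|\mathcal{S}|.\label{eq:outer}
\end{align}
\end{proposition}

\begin{proof}
The ratio of a cut is its number of edges divided by the number of vertices on its smaller side. The algorithm of Leighton and Rao~\cite{lr} finds in polynomial time, in any graph with between $2$ and $n$ vertices, a cut whose ratio is at most $\rho$ times the minimum, where $\rho=\mathcal{O}(\log n)$ is an integer. Put $\mu=2\rho\lambda$ and $\mu'=\mu(\lceil\log_2 n\rceil+1)$.

For a partition $\Pi$, let $\mathcal{F}$ be the set of edges between different parts, and let $\mathcal{F}[\mathcal{S}]$ consist of those with both ends in $\mathcal{S}$. Define
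\begin{equation}
\Phi(\Pi)=|\mathcal{F}|+\mu\sum_{\mathcal{P}\in\Pi}|\mathcal{P}|\log_2|\mathcal{P}|.
\end{equation}
Start from $\Pi=\{\mathcal{V}\}$, and apply the following moves while either is available.

\emph{Split.} If the Leighton--Rao algorithm returns a cut of ratio at most $\rho\lambda$ in the subgraph induced by a part, split the part along this cut. Let $\mathcal{S}$ be the smaller side. The first term of $\Phi$ rises by at most $\rho\lambda|\mathcal{S}|$, and the second falls by at least $\mu|\mathcal{S}|$. Hence $\Phi$ falls by at least $\mu/2$.

\emph{Merge.} If some $\mathcal{S}$ has $|\partial\mathcal{S}|+\mu'|\mathcal{S}|-|\mathcal{F}[\mathcal{S}]|<0$, remove its vertices from their parts and make $\mathcal{S}$ a new part. The first term of $\Phi$ falls by at least $|\mathcal{F}[\mathcal{S}]|-|\partial\mathcal{S}|$, and the second rises by at most $\mu|\mathcal{S}|\log_2 n$. Hence $\Phi$ falls by at least $\mu$. Since
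\begin{equation}
2|\mathcal{F}[\mathcal{S}]|=\sum_{j\in\mathcal{S}}\deg_{\mathcal{F}}(j)-|\mathcal{F}\cap\partial\mathcal{S}|,
\end{equation}
the quantity being tested is a cut function with nonnegative weights plus a linear function. One minimum cut computation therefore finds such an $\mathcal{S}$ if it exists.

Initially $\Phi=\mu n\log_2 n$, and always $\Phi\ge0$, so there are at most $2n\log_2 n$ moves. At the end, every cut inside a part has ratio larger than $\lambda$. Summing over the parts gives~(\ref{eq:inner}). Since no merge is available,
\begin{equation}
\sum_{\mathcal{P}\in\Pi}|\partial(\mathcal{P}\cap\mathcal{S})|=|\partial\mathcal{S}|+2|\mathcal{F}[\mathcal{S}]|\le3|\partial\mathcal{S}|+2\mu'|\mathcal{S}|,
\end{equation}
which gives~(\ref{eq:outer}).
\end{proof}

For the rest of this section, suppose that $BL^2\le K\le n$, and set
\begin{equation}\label{eq:parameters}
\sigma=\frac{K/L}{\kappa(K/L,B)},\qquad b=\left\lfloor\frac{\sigma}{\ell}\right\rfloor,\qquad t=\left\lfloor\left(1+\frac4\ell\right)\frac Kb\right\rfloor.
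\end{equation}
Since $1\le\kappa\le B$, we have $L\le\sigma\le K/L$. For large $n$, it follows that $b\ge\ell^6$ and $K\le tb\le2K$.

\begin{proposition}\label{prop:blocks}
For large $n$, one can compute in polynomial time a partition of $\mathcal{V}$ into blocks of size at most $b$ with the following property. For every $\mathcal{I}\in\mathcal{T}_{K,B}$, at most $t$ blocks can be designated heavy so that each remaining (light) block contains at most $b/\ell$ infected individuals, and the light blocks together contain at most $2K/\ell^2$.
\end{proposition}

\begin{proof}
Apply Proposition~\ref{prop:partition} with $\lambda=B\ell^2/K$. Divide each part arbitrarily into blocks of size $b$ and at most one smaller block. Call a part small if it has fewer than $\sigma$ vertices, and large otherwise. Fix $\mathcal{I}\in\mathcal{T}_{K,B}$.

We claim that the small parts contain at most $K/\ell^2$ infected individuals. Suppose not. By~(\ref{eq:outer}), the nonempty sets $\mathcal{P}\cap\mathcal{I}$ with $\mathcal{P}$ small have total boundary $\mathcal{O}(B\ell^4)$. Their total boundary divided by their total size is thus $\mathcal{O}(B\ell^6/K)$. Order these sets by increasing boundary per vertex, and take the shortest prefix of total size at least $K/L$. Its total size is at most $K/L+\sigma\le2K/L$. Its total boundary is therefore $\mathcal{O}(B\ell^6/L)$, which is at most $B$ for large $n$. Each of its sets has size less than $\sigma\le s(K/L,B)$. This contradicts the definition of $s(K/L,B)$ and proves the claim.

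Let $\mathcal{H}$ be the union of the large parts that are more than half infected. By~(\ref{eq:inner}) and the claim,
\begin{equation}
|\mathcal{H}|\le(1+\ell^{-2})K,\qquad|\mathcal{I}\setminus\mathcal{H}|\le2K/\ell^2.
\end{equation}
Designate a block heavy if it lies in $\mathcal{H}$ or contains more than $b/\ell$ infected individuals. A large part $\mathcal{P}$ has at most $|\mathcal{P}|/b+1\le(1+1/\ell)|\mathcal{P}|/b$ blocks. The number of heavy blocks is thus at most
\begin{equation}
\left(1+\frac1\ell\right)\left(1+\frac1{\ell^2}\right)\frac Kb+\frac{2K}{\ell b}\le\left(1+\frac4\ell\right)\frac Kb.
\end{equation}
The two bounds for light blocks hold by construction.
\end{proof}

The design has two kinds of pools. All random choices below are independent.
\begin{itemize}
\item \emph{Screening pools.} There are $256K$ of these. For each one, select every block with probability $1/(4t)$, and then include every member of a selected block with probability $\ell/(4b)$.
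\item \emph{Aligned pools.} Let $g=\lceil t/\log2\rceil$ and $\Delta=\lceil\log_2t+\log K/\sqrt{\log\ell}\,\rceil$. There are $\Delta$ layers, each consisting of $g$ groups of $b$ pools. In each layer, every block chooses a uniformly random group, and sends its members to the pools of that group by a uniformly random injection.
\end{itemize}
The screening pools use the two-level sampling of~\cite{ravi}. The aligned pools are a randomized and repeated form of the block identity matrices that~\cite{nikolopoulos} used for known families.

\begin{theorem}[Sufficient Condition for Exact Recovery]\label{thm:upper}
Let $\mathcal{G}$ be any connected graph, and let $BL^2\le K\le n$. The design above can be constructed in polynomial time and has
\begin{equation}
m\le\frac{K\log\kappa(K/L,B)}{(\log2)^2}+o(K\log K)
\end{equation}
pools. For every $\mathcal{I}\in\mathcal{T}_{K,B}$, we have $\mathcal{U}=\mathcal{I}$ with high probability.
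\end{theorem}

The proof has two steps. The screening pools clear the uninfected members of light blocks. Each heavy block is then shown to be the only heavy block of its group in enough layers, and these layers clear its uninfected members. The details are in Appendix~\ref{app:upper}.

\begin{remark}
The leading term comes from the aligned pools, in which two members of a block never meet. Thus correlated individuals are placed in different pools, which are shared with the same other blocks. Pools that put correlated individuals together are used only for screening, at a cost of $\mathcal{O}(K)$ tests.
\end{remark}

\section{Information-Theoretic Lower Bounds for Exact Recovery}
A vertex set is determined, up to complementation, by the edges that it cuts in a spanning tree. Hence $\log|\mathcal{T}_{K,B}|=\mathcal{O}(B\log n)$, and counting cannot match Theorem~\ref{thm:upper}. In this section, we obtain a matching bound from individuals whose state has no effect on any outcome.

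\begin{theorem}[Necessary Condition for Exact Recovery]\label{thm:lower}
Let $\mathcal{G}$ be sparse, let $B\le K\le n/L$, and fix $\eta>0$. Every scheme with
\begin{equation}
m\le\frac{K}{(\log2)^2}\bigl(\log\kappa(KL,B)-\eta\log K\bigr)
\end{equation}
has error probability $1-o(1)$.
\end{theorem}

The proof infects a random collection of fragments, and decides the state of one member of some of them by a fair coin. We show that, whatever the design, many of these coins do not affect the outcomes. The use of a correlation inequality for this purpose is due to~\cite{mezard,aldridge,coja}. Here, however, only the fragments are independent, and the design may treat the members of a fragment differently. The details are in Appendix~\ref{app:lower}.

Theorems~\ref{thm:upper} and~\ref{thm:lower} evaluate $\kappa$ at slightly different volumes. On any graph, this difference can matter only for few values of $\log K$.

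\begin{corollary}[Sharp Threshold]\label{cor:sharp}
Fix $c>0$, and let $\mathcal{G}$ be any connected graph with $d=n^{o(1)}$. For every $B$, there is a set $\Theta\subseteq[0,1]$ of Lebesgue measure $\mathcal{O}(\sqrt{\log\log n/\log n})$ such that, for all $\theta\in[c,1]\setminus\Theta$ with $K=\lfloor n^\theta\rfloor\ge B$,
\begin{equation}\label{eq:main}
m^*(K,B)=\frac{K\log\kappa(K,B)}{(\log2)^2}+o(K\log K).
\end{equation}
\end{corollary}

\begin{proof}
The function $\phi(\theta)=\log\bigl(n^\theta/\kappa(n^\theta,B)\bigr)/\log n$ is nondecreasing and maps $[0,1]$ into $[0,1]$. With $\epsilon=\log(2L)/\log n$, we have
\begin{equation}
\int_\epsilon^{1-\epsilon}\bigl(\phi(\theta+\epsilon)-\phi(\theta-\epsilon)\bigr)\,d\theta\le2\epsilon.
\end{equation}
The integrand therefore exceeds $\sqrt\epsilon$ on a set of measure at most $2\sqrt\epsilon$. Let $\Theta$ consist of this set, of all $\theta\notin[\epsilon,1-\epsilon]$, and of all $\theta$ with $B\le n^\theta\le2BL^2$.

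For the remaining $\theta$ with $K\ge B$, we have $BL^2\le K\le n/L$, and the numbers $K/L$, $K$ and $KL$ lie in $[n^{\theta-\epsilon},n^{\theta+\epsilon}]$. Hence $\log\kappa(K/L,B)$ and $\log\kappa(KL,B)$ differ from $\log\kappa(K,B)$ by at most $(\sqrt\epsilon+\epsilon)\log n=o(\log K)$. Theorems~\ref{thm:upper} and~\ref{thm:lower} now give~(\ref{eq:main}).
\end{proof}

\begin{remark}
An exceptional set is necessary. Attach a path with $K=\sqrt n$ vertices to a bounded-degree expander, and let $B=\sqrt K$. Then $\kappa(K,B)=\Theta(B)$, but $\mathcal{O}(K)$ tests suffice: test the path individually, and find the $\mathcal{O}(B)$ infections in the expander with $\mathcal{O}(B\log n)$ tests. Some bound on density is also necessary. On a chain of cliques of size $B+2$ joined by single edges, every admissible infected set is a union of cliques, so one representative per clique is enough.
\end{remark}

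We next turn to two restricted classes of designs. The assumption on $\mathcal{I}_0$ below says that an outbreak of size about $K$ is possible within half of the boundary budget.

\begin{theorem}[Necessary Conditions for Restricted Designs]\label{thm:restricted}
Fix $c>0$ and $\eta\in(0,1)$. Let $\mathcal{G}$ be sparse, and let $n^c\le B\le K\le n/L$. Suppose that some set $\mathcal{I}_0$ has $(1-o(1))K\le|\mathcal{I}_0|\le K$ and $|\partial\mathcal{I}_0|\le B/2$. Then every decoder has error probability $1-o(1)$ in each of the following cases:
\begin{itemize}
\item[(i)] The design is graph-blind, and $m\le(1-\eta)K\log B/(\log2)^2$.
\item[(ii)] The entries $M_{i,j}\sim Bernoulli(P_{i,j})$ are independent, $\max_{i,j}P_{i,j}=o(1/\log n)$, and $m\le(1-\eta)eK\log B$. The matrix $P$ may depend on $\mathcal{G}$ arbitrarily.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:restricted}.

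\begin{remark}
Part (ii) covers the optimal transport design of~\cite{li} whenever the entries of the transport plan are $o(1/\log n)$. Since $e>1/(\log2)^2$, such designs need more tests on $\mathcal{T}_{K,B}$, when $B=o(K)$, than the graph-blind scheme of the next section.
\end{remark}

\section{Decoding with Graph Total Variation}
In this section, we show that the bound of Theorem~\ref{thm:restricted}(i) is attained by a linear program.

\subsection{Convex Decoder and Pooling Design}
The convex decoder of~\cite{li} adds a total variation penalty to the relaxation of Malioutov and Malyutov~\cite{malioutov}:
\begin{equation}\label{eq:lp}
\begin{gathered}
\min_{z\in[0,1]^n}\ \gamma\|z\|_1+\mathrm{TV}(z)\\
\mathrm{s.t.}\ \ M_{i,:}z=0\ \text{ if }y_i=0,\qquad M_{i,:}z\ge1\ \text{ if }y_i=1.
\end{gathered}
\end{equation}
We pair it with a layered constant column weight design, similar to the one analyzed in~\cite{jas}. For fixed $\eta>0$, there are $\Delta=\lceil(1+\eta)\log_2B\rceil$ layers of $g=\lceil K/\log2\rceil+1$ pools each. Every individual joins one uniformly random pool in each layer, independently. This design is graph-blind.

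\subsection{Theoretical Analysis}
\begin{theorem}[Exact Recovery by the Convex Decoder]\label{thm:lp}
Fix $c,\eta>0$ and $d_{max}$. There is a constant $\gamma_0>0$ with the following property. Let $\mathcal{G}$ be connected with maximum degree at most $d_{max}$, let $n^c\le B=o(K)$ with $K\le n$, and let $0\le\gamma\le\gamma_0$. For every $\mathcal{I}\in\mathcal{T}_{K,B}$, with high probability, the indicator vector $x$ of $\mathcal{I}$ is the unique minimizer of~(\ref{eq:lp}). The number of tests is
\begin{equation}
m=g\Delta=(1+\eta+o(1))\frac{K\log B}{(\log2)^2}.
\end{equation}
\end{theorem}

With this few tests, the candidate set can be polynomially larger than $\mathcal{I}$, and many infected individuals can share all their pools with other infections. We show that the affected individuals form components of bounded size, which avoid the boundary of $\mathcal{I}$. We then prove that every feasible fractional perturbation of $x$ costs more in total variation than it saves in $\ell_1$-norm. The details are in Appendix~\ref{app:lp}.

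\begin{corollary}[Sharp Threshold for Graph-Blind Designs]\label{cor:blind}
Under the assumptions of Theorem~\ref{thm:restricted}, if $B=o(K)$, then
\begin{equation}
m^*_{\mathrm{blind}}(K,B)=(1+o(1))\frac{K\log B}{(\log2)^2},
\end{equation}
and this is attained by linear programming. The maximum degree need not be bounded.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:restricted}(i). For the upper bound, we use the reduction of~\cite{padilla}. Arrange the vertices on a path in the order in which a depth-first search first visits them. The search traverses each edge of a spanning tree twice, and it crosses $\partial\mathcal{I}$ between any two consecutive vertices of different states. Hence $\mathcal{I}$ has at most $2B$ boundary edges on the path. Apply Theorem~\ref{thm:lp} to the path, with $2B$ in place of $B$ and with $\eta$ arbitrarily small.
\end{proof}

\begin{remark}
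When Corollaries~\ref{cor:sharp} and~\ref{cor:blind} both apply, graph-aware pooling multiplies the optimal number of tests by $\log\kappa(K,B)/\log B+o(1)$.
\end{remark}

\section{Thresholds on Specific Networks}
In this section, we evaluate the thresholds for $K=\lfloor n^\theta\rfloor$ and $B=\lfloor K^\beta\rfloor$, where $\theta,\beta\in(0,1)$ are fixed. In both examples, Theorems~\ref{thm:upper} and~\ref{thm:lower} match for every $\theta$.

\subsection{Bounded-Degree Trees}
Let $B\le W=o(n)$ and $a=\lceil8W/B\rceil$. Root the tree, and repeatedly remove a minimal rooted subtree with at least $a$ vertices. Apart from one leftover part, this gives connected parts with between $a$ and $\mathcal{O}(a)$ vertices. The parts themselves form a tree, so at least half of them have at most three boundary edges. Any $\lceil W/a\rceil$ of these, excluding the leftover, have total size at least $W$ and total boundary at most $B/2$. Hence $\kappa(W,B)=\Theta(B)$. For $W=K$, a union of such parts also provides $\mathcal{I}_0$. Therefore $m^*=(1+o(1))m^*_{\mathrm{blind}}$, and graph-aware pooling brings no first-order gain.

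\subsection{Grids}
Consider the cubic grid of fixed dimension $D\ge2$. For $B\le W=o(n)$,
\begin{equation}\label{eq:grid}
\kappa(W,B)=\Theta\left(\max\left\{1,\frac{B^D}{W^{D-1}}\right\}\right).
\end{equation}
For the upper bound, every set $\mathcal{P}$ with $|\mathcal{P}|\le n/2$ has $|\partial\mathcal{P}|\ge|\mathcal{P}|^{1-1/D}$~\cite{bollobas}. So~(\ref{eq:fragments}) with $s\le W$ implies $B\ge Ws^{-1/D}$. For the lower bound, let $a=\lceil4DW/B\rceil$. If $a^D\le W$, then $\lceil W/a^D\rceil$ disjoint cubes of side $a$ satisfy~(\ref{eq:fragments}). Otherwise $B^D/W^{D-1}=\mathcal{O}(1)$.

For $\beta>1-1/D$, a cube of side $\lfloor K^{1/D}\rfloor$ serves as $\mathcal{I}_0$. The resulting thresholds are listed in Table~\ref{tab:grid}. At the extreme value $B=\lceil4DK^{1-1/D}\rceil$, we get $m^*=o(K\log K)$ and $m^*_{\mathrm{blind}}=\Theta(K\log K)$, so graph-aware pooling saves an unbounded factor.

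\begin{table}[htbp]
\caption{Coefficient of $K\log K$ on the $D$-Dimensional Grid, $1-1/D<\beta<1$}
\label{tab:grid}
\centering
\begin{tabular}{lcc}
\hline
Setting & Coefficient & $D=2$, $\theta=0.5$, $\beta=0.6$\\
\hline
No graph structure~\cite{coja} & $\max\{(1-\theta)/(\theta\log2),\,1/(\log2)^2\}$ & $2.08$\\
Independent entries of small mean & at least $e\beta$ & at least $1.63$\\
Best graph-blind design & $\beta/(\log2)^2$ & $1.25$\\
Best design & $(1-D(1-\beta))/(\log2)^2$ & $0.42$\\
\hline
\end{tabular}
\end{table}

\begin{remark}
The model of~\cite{li} also bounds the number of infection clusters. On grids, the last row of Table~\ref{tab:grid} is unchanged even if $\mathcal{I}$ is known to be connected. To see this, use as fragments in Appendix~\ref{app:lower} a connected collection of cubes of side $a=\lceil KL^2/B\rceil$ from a regular tiling, with total volume in $[KL,2KL]$. Join the lowest corners of adjacent cubes by straight segments. The segments form a connected set with $\mathcal{O}(KLa^{1-D})=\mathcal{O}(B/L)$ vertices. Infect this set always, and let $\mathcal{A}$ consist of the interior vertices of the cubes that lie outside it. The infected set is then connected, and its size and boundary grow by $\mathcal{O}(B/L)$. Additional infections cannot unmask an individual, so the rest of the proof is unchanged. Finally, $\log(K/a^D)=\log\kappa(K,B)+o(\log K)$ by~(\ref{eq:grid}).
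\end{remark}

\section{Conclusion}
We determined the number of non-adaptive tests needed to identify a piecewise-constant infection on a sparse contact graph. For almost all scales of $K\ge B$, the threshold is $K\log\kappa/(\log2)^2$, and a polynomial-time design attains it. When the pools ignore the graph, the threshold is $K\log B/(\log2)^2$, and the convex total variation decoder attains it. The two formulas identify the graphs on which graph-aware pooling helps and the size of the gain.

These results concern noiseless tests and the worst case over $\mathcal{T}_{K,B}$, rather than the uniform prior on sets with few components considered in~\cite{li}. They are asymptotic, and we have not optimized the lower-order terms. Formula~(\ref{eq:main}) does not cover $B$ within a polylogarithmic factor of $K$, which is the relevant range on expanders. That range, noisy tests, and limits on pool sizes are left for future work.

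\appendices
\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
By~(\ref{eq:parameters}), $gb=(1+o(1))K/\log2$ and $\log t=\log\kappa(K/L,B)+\mathcal{O}(\log\ell)$. Hence $m=256K+\Delta gb$ satisfies the stated bound. The running time follows from Proposition~\ref{prop:blocks}. Fix $\mathcal{I}\in\mathcal{T}_{K,B}$ and its heavy blocks.

\emph{Light blocks.} Let $j$ be an uninfected member of a light block. A screening pool contains $j$ with probability $\ell/(16tb)\ge\ell/(32K)$. Given this event, the pool can be positive only in three ways:
\begin{itemize}
\item A heavy block is selected. This has probability at most $t/(4t)=1/4$.
\item An infected member of the block of $j$ is included. This has probability at most $(b/\ell)\cdot\ell/(4b)=1/4$.
\item An infected member of another light block is included. This has probability at most $(2K/\ell^2)\cdot\ell/(16tb)\le1/4$.
\end{itemize}
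Each screening pool therefore clears $j$ with probability at least $\ell/(128K)$. The probability that some such $j$ is not cleared is at most $ne^{-2\ell}\le1/n$.

\emph{Heavy blocks.} Call a heavy block isolated in a layer if no other heavy block chooses its group. This happens independently in each layer, with probability at least
\begin{equation}
(1-1/g)^{t-1}\ge e^{-(t-1)/(g-1)}\ge e^{-t/g}\ge1/2.
\end{equation}
Let $a=\lceil2\log K/\log\ell\rceil$. For large $n$, we have $a\le\Delta$ and $\Delta/a=\mathcal{O}(\log\ell)$. The probability that some heavy block is isolated in fewer than $a$ layers is at most
\begin{equation}
t\,2^{-\Delta}\left(\frac{e\Delta}{a}\right)^a\le\exp\left(-\frac{\log2\cdot\log K}{\sqrt{\log\ell}}+\mathcal{O}\left(\frac{\log K\log\log\ell}{\log\ell}\right)\right)=o(1).
\end{equation}

Condition on the choices of all heavy blocks, and suppose that each is isolated in at least $a$ layers. Let $j$ be an uninfected member of a heavy block. In a layer where this block is isolated, the pool of $j$ contains no other member of any heavy block. Each infected member of a light block joins this pool with probability $1/(gb)\le1/K$. The pool is thus positive with probability at most $2/\ell^2\le1/\ell$, independently across layers. Hence $j$ remains in $\mathcal{U}$ with probability at most $\ell^{-a}\le K^{-2}$. There are at most $tb\le2K$ choices of $j$, and a union bound completes the proof.\hfill$\square$

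\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We use Harris's inequality~\cite{harris}: for increasing events determined by independent Bernoulli variables, the probability of the intersection is at least the product of the probabilities. Write
\begin{equation}
\tau=m(\log2)^2/K.
\end{equation}

\begin{lemma}\label{lem:mask}
Let $\mathcal{Z}$ be a set of $W\in[KL,2KL]$ individuals, partitioned into fragments of size at most $s$, and let $\mathcal{A}\subseteq\mathcal{Z}$ have size $(1-o(1))W$. Declare each fragment full, independently, with probability $p=(1-o(1))K/W$. Call $j\in\mathcal{Z}$ masked if its fragment $\mathcal{P}(j)$ is not full, and every pool containing $j$ either contains another member of $\mathcal{P}(j)$ or meets a full fragment. Fix $\eta>0$ and a pooling matrix with $\tau\le\log(K/s)-\eta\log K$. Then, with high probability, at least $We^{-\tau}K^{-o(1)}$ members of $\mathcal{A}$ are masked. The error terms are uniform over the matrix.
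\end{lemma}

\begin{proof}
We have $m\le3K\ell$ and $1/p=\Theta(L)$. We first discard a few pools and individuals, and then compute two moments.

Call a pool wide if it meets more than $3\ell/p$ fragments, and narrow otherwise. Except with probability $me^{-3\ell}=o(1)$, every wide pool meets a full fragment.

There are at most $3m\ell/p=\mathcal{O}(W\ell^2)$ pairs consisting of a narrow pool and a fragment that it meets. Call a fragment ordinary if it meets at most $s\ell^3$ narrow pools. There are $\mathcal{O}(W/(s\ell))$ other fragments, and they contain $\mathcal{O}(W/\ell)$ individuals.

For a narrow pool $i$, let $a_i$ be the number of ordinary fragments that it meets. For $j$ in an ordinary fragment, call a narrow pool critical for $j$ if its intersection with $\mathcal{P}(j)$ is $\{j\}$. Pool $i$ is critical for at most $a_i\le3\ell/p$ individuals. Consequently, only $\mathcal{O}(W/\ell)$ individuals have more than $\ell^3$ critical pools, and at most $m=o(W)$ have a critical pool with $a_i=1$. Remove from $\mathcal{A}$ these two kinds of individuals, together with those outside ordinary fragments. The remaining set $\mathcal{A}'$ has size $(1-o(1))W$.

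For $j\in\mathcal{A}'$, let $E_j$ be the event that $\mathcal{P}(j)$ is not full and that every critical pool of $j$ meets a full ordinary fragment other than $\mathcal{P}(j)$. If every wide pool meets a full fragment, then $E_j$ implies that $j$ is masked. Let $Q$ be the number of events $E_j$ that occur.

\emph{First moment.} By Harris's inequality, $\mathbb{P}(E_j)\ge(1-p)e^{-\Lambda_j}$, where
\begin{equation}
\Lambda_j=\sum_{i\text{ critical for }j}\log\frac1{1-(1-p)^{a_i-1}}.
\end{equation}
Let $a\ge2$ and $q=(1-p)^{a-1}$. Then $(a-1)p\le\log(1/q)$ and $1-q\ge p$. The elementary inequality $\log q\cdot\log(1-q)\le(\log2)^2$ on $(0,1)$ gives
\begin{equation}
a\log\frac1{1-q}\le\frac{(\log2)^2}{p}+\log\frac1p=(1+o(1))\frac{(\log2)^2}{p}.
\end{equation}
Summing over the pools, we obtain
\begin{equation}
\frac1{|\mathcal{A}'|}\sum_{j\in\mathcal{A}'}\Lambda_j\le(1+o(1))\frac{m(\log2)^2}{pW}=\tau+o(\log K).
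\end{equation}
By Jensen's inequality and the assumption on $\tau$,
\begin{equation}\label{eq:mean}
\mathbb{E}[Q]\ge We^{-\tau}K^{-o(1)}\ge sK^{\eta-o(1)}.
\end{equation}

\emph{Second moment.} The event $E_j$ is determined by the states of $\mathcal{P}(j)$ and of the ordinary fragments met by the critical pools of $j$. This is a list of at most $1+3\ell^4/p$ fragments. A given ordinary fragment is on the lists of at most $s+s\ell^3\cdot3\ell/p$ individuals. Hence $E_j$ is independent of $E_{j'}$ for all but $s\ell^{\mathcal{O}(1)}$ choices of $j'$, and
\begin{equation}
\operatorname{Var}(Q)\le s\ell^{\mathcal{O}(1)}\mathbb{E}[Q]=o(\mathbb{E}[Q]^2)
\end{equation}
by~(\ref{eq:mean}). Chebyshev's inequality gives $Q\ge\mathbb{E}[Q]/2$ with high probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $s=s(KL,B)$. Since $m\ge0$, the hypothesis implies $\kappa(KL,B)>1$, so $\kappa(KL,B)=KL/s$. For large $n$, it follows that
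\begin{equation}\label{eq:hard}
\tau\le\log(K/s)-\tfrac\eta2\log K,\qquad s\le K^{1-\eta/2},\qquad K/s\le B/L.
\end{equation}
Take fragments as in~(\ref{eq:fragments}), and discard some so that their union $\mathcal{Z}$ has size $W\in[KL,2KL]$. The degrees of the vertices in $\mathcal{Z}$ sum to at most $dW+B\le2dW$. Thus the set $\mathcal{A}$ of vertices in $\mathcal{Z}$ of degree at most $d\ell$ has size at least $(1-2/\ell)W$. Set
\begin{equation}
p=\left(1-\frac2\ell\right)\frac KW,\qquad\pi=\frac{p}{sd\ell}.
\end{equation}

We generate a random infected set, independently across fragments. A fragment is full with probability $p$, and then all its members are infected. A fragment that is not full receives at most one mark, and each of its members in $\mathcal{A}$ is the marked one with probability $\pi$. In a fragment with a mark, all unmarked members are infected, and the state of the marked member is decided by a fair coin. Nobody else is infected.

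We first check that $\mathcal{I}\in\mathcal{T}_{K,B}$ with high probability. A fragment is full or marked with probability at most $p+\pi s\le(1+1/\ell)p$. The total size of such fragments has mean at most $(1-1/\ell)K$ and variance at most $sK$. It therefore exceeds $K$ with probability at most $s\ell^2/K=o(1)$. Every edge of $\partial\mathcal{I}$ lies on the boundary of such a fragment or is incident to a marked vertex. By~(\ref{eq:hard}),
\begin{equation}
\mathbb{E}|\partial\mathcal{I}|\le2pB+\pi Wd\ell\le\frac{2B}L+\frac Ks\le\frac{3B}L,
\end{equation}
and Markov's inequality gives $|\partial\mathcal{I}|\le B$ with high probability.

Now fix the pooling matrix, and let $Y$ be the number of marked individuals that are masked. Every pool containing one of them also contains an individual who is infected whatever the coins show. So, given all other random choices, the $2^Y$ equally likely values of their coins produce different infected sets with the same outcomes. Any decoder thus succeeds with probability at most $\mathbb{E}[2^{-Y}]$.

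Given the full fragments, $Y$ is a sum of independent Bernoulli variables, one for each fragment. Its mean is $\pi Q'$, where $Q'$ is the number of masked members of $\mathcal{A}$. Hence the conditional expectation of $2^{-Y}$ is at most $e^{-\pi Q'/2}$. By Lemma~\ref{lem:mask},~(\ref{eq:hard}) and $d=K^{o(1)}$, with high probability,
\begin{equation}
\pi Q'\ge\frac Ks\,e^{-\tau}K^{-o(1)}\ge K^{\eta/2-o(1)}.
\end{equation}
The success probability is therefore $o(1)$, uniformly over the matrix. The same holds after averaging over a random matrix. Since $\mathcal{I}\in\mathcal{T}_{K,B}$ with high probability, some member of $\mathcal{T}_{K,B}$ is recovered with probability $o(1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:restricted}}\label{app:restricted}
The degrees of the vertices in $\mathcal{I}_0$ sum to at most $d|\mathcal{I}_0|+B/2\le2d|\mathcal{I}_0|$. In each part, we choose a set $\mathcal{H}\subseteq\mathcal{I}_0$ of total degree at most $2B/\ell$, and obtain $\mathcal{I}$ by deleting a uniformly random subset of $\mathcal{H}$ from $\mathcal{I}_0$. Then $\mathcal{I}\in\mathcal{T}_{K,B}$ for large $n$. Let $Y$ be the number of $j\in\mathcal{H}$ such that every pool containing $j$ meets $\mathcal{I}_0\setminus\mathcal{H}$. As in Appendix~\ref{app:lower}, any decoder succeeds with probability at most $\mathbb{E}[2^{-Y}]$. It suffices to show that $Y\to\infty$ in probability.

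\emph{Part (i).} Let $\mathcal{H}$ consist of the $h=\lfloor B/(d\ell)\rfloor$ vertices of smallest degree in $\mathcal{I}_0$, and put $K_1=|\mathcal{I}_0|-h=(1-o(1))K$. Since the design is graph-blind, we may condition on its list of columns and assign these columns to the individuals by a uniformly random bijection.

We generate the relevant part of this bijection in steps. Choose a uniformly random set $\mathcal{Z}$ of $W=KL$ columns. Declare each of them full with probability $p=(1-1/\ell)K_1/W$. With high probability, at most $K_1$ columns are full. On this event, assign to $\mathcal{H}$ a uniformly random set of $h$ columns of $\mathcal{Z}$ that are not full. Assign to $\mathcal{I}_0\setminus\mathcal{H}$ the full columns, together with enough uniformly random unused columns of $\mathcal{Z}$. By symmetry, these two sets of columns have the correct joint distribution.

Apply Lemma~\ref{lem:mask} with $s=1$ and $\mathcal{A}=\mathcal{Z}$, noting that $\tau\le(1-\eta)\log B\le(1-\eta)\log K$. With high probability, a fraction at least $B^{-(1-\eta)}K^{-o(1)}$ of the columns in $\mathcal{Z}$ is masked. The number of masked columns assigned to $\mathcal{H}$ is then hypergeometric, with mean at least $B^\eta K^{-o(1)}\to\infty$ and variance at most its mean. This number is at most $Y$, so $Y\to\infty$ in probability.

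\emph{Part (ii).} Let $\mathcal{A}$ be the set of vertices in $\mathcal{I}_0$ of degree at most $d\ell$, so that $|\mathcal{A}|=(1-o(1))K$. Put each member of $\mathcal{A}$ in $\mathcal{H}$ independently with probability $\pi=B/(Kd\ell^2)$. Define
\begin{equation}
\nu_i=\sum_{j\in\mathcal{I}_0}P_{i,j},\qquad q_i=\prod_{j\in\mathcal{I}_0\setminus\mathcal{H}}(1-P_{i,j}),\qquad\Lambda_j=\sum_iP_{i,j}q_i.
\end{equation}
For $j\in\mathcal{A}$,
\begin{equation}
\mathbb{E}[q_i\mid j\in\mathcal{H}]\le\prod_{j'\in\mathcal{I}_0\setminus\{j\}}\bigl(1-(1-\pi)P_{i,j'}\bigr)\le(1+o(1))e^{-(1-\pi)\nu_i}.
\end{equation}
Since $\nu e^{-(1-\pi)\nu}\le1/(e(1-\pi))$ for all $\nu\ge0$, we get
\begin{equation}
\sum_{j\in\mathcal{A}}\mathbb{E}[\Lambda_j\mid j\in\mathcal{H}]\le(1+o(1))\frac me\le(1-\eta+o(1))K\log B.
\end{equation}
Let $\mathcal{H}'=\{j\in\mathcal{H}:\Lambda_j\le(1-\eta/2)\log B\}$. Markov's inequality gives $\mathbb{E}|\mathcal{H}'|\ge\eta\pi K/3$ for large $n$. As $\pi K\to\infty$, outcomes with $|\mathcal{H}|>2\pi K$ contribute $o(\pi K)$ to this expectation. We can therefore fix $\mathcal{H}$ with $|\mathcal{H}|\le2\pi K$ and $|\mathcal{H}'|\ge\eta\pi K/4$. Its total degree is at most $2B/\ell$.

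For $j\in\mathcal{H}'$, let $E_j$ be the event that every pool containing $j$ meets $\mathcal{I}_0\setminus\mathcal{H}$. Write $P_{\max}=\max_{i,j}P_{i,j}$, so that $P_{\max}\Lambda_j=o(1)$. For distinct $j,j'\in\mathcal{H}'$,
\begin{align}
\mathbb{P}(E_j)&=\prod_i(1-P_{i,j}q_i)=(1+o(1))e^{-\Lambda_j},\\
\mathbb{P}(E_j\cap E_{j'})&=\prod_i\bigl(1-q_i(P_{i,j}+P_{i,j'}-P_{i,j}P_{i,j'})\bigr)\le e^{-\Lambda_j-\Lambda_{j'}+P_{\max}\Lambda_j}.
\end{align}
The last expression is $(1+o(1))\mathbb{P}(E_j)\mathbb{P}(E_{j'})$. Moreover, $\sum_{j\in\mathcal{H}'}\mathbb{P}(E_j)\ge B^{\eta/2}K^{-o(1)}\to\infty$. Chebyshev's inequality gives $Y\to\infty$ in probability.\hfill$\square$

\section{Proof of Theorem~\ref{thm:lp}}\label{app:lp}
We use the negative association of balls and bins~\cite{dubhashi}: if balls are thrown independently and $N_i$ is the number in bin $i$, then $\mathbb{E}[\prod_i\psi_i(N_i)]\le\prod_i\mathbb{E}[\psi_i(N_i)]$ for nonnegative nondecreasing functions $\psi_i$.

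Choose $\zeta>1$ large, and then $\alpha\in(0,1)$ small, so that
\begin{equation}\label{eq:zeta}
\zeta^{-(1-\alpha)}\frac{1+\zeta}2\le2^{-(1+\eta/2)/(1+\eta)}.
\end{equation}
This is possible because the right-hand side exceeds $1/2$. Set
\begin{equation}
r=\left\lceil\frac2c\right\rceil,\qquad\epsilon=\frac{\alpha}{2rd_{max}},\qquad\gamma_0=\frac{\alpha}{4r(1+rd_{max})}.
\end{equation}
Fix $\mathcal{I}\in\mathcal{T}_{K,B}$. An individual $j$, infected or not, is \emph{covered} in a layer if its pool contains a member of $\mathcal{I}\setminus\{j\}$. It is \emph{good} if it is uncovered in at least $\alpha\Delta$ layers, and \emph{bad} otherwise. Let $\mathcal{D}$ be the set of infected endpoints of the edges in $\partial\mathcal{I}$.

\begin{lemma}\label{lem:events}
With high probability, the following statements hold:
\begin{itemize}
\item[(i)] Both endpoints of every edge in $\partial\mathcal{I}$ are good.
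\item[(ii)] Every connected set of bad vertices has fewer than $r$ members.
\item[(iii)] Every uninfected individual shares its pool with a member of $\mathcal{D}$ in at most $\epsilon\Delta$ layers.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathcal{A}$ be a set of $a\le r$ individuals, and let $X$ count its covered members in one layer. Except with probability $r^2/g$, the members of $\mathcal{A}$ choose distinct pools. Given such a choice, a member is covered exactly when its pool receives someone from $\mathcal{I}\setminus\mathcal{A}$. This has probability at most $1-(1-1/g)^K\le1/2$. By negative association,
\begin{equation}
\mathbb{E}[\zeta^X]\le\left(\frac{1+\zeta}2\right)^a+\frac{r^2\zeta^r}{g}.
\end{equation}
If all members of $\mathcal{A}$ are bad, the sum of $X$ over the layers exceeds $(1-\alpha)a\Delta$. The layers are independent and $\Delta=o(g)$. So Markov's inequality and~(\ref{eq:zeta}) give, for large $n$,
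\begin{equation}\label{eq:bad}
\mathbb{P}(\text{all members of }\mathcal{A}\text{ are bad})\le2B^{-(1+\eta/2)a}.
\end{equation}

For (i), apply~(\ref{eq:bad}) with $a=1$ to each of at most $2B$ endpoints. For (ii), there are $\mathcal{O}(n)$ connected sets of size $r$, and each is entirely bad with probability at most $2B^{-r}\le2n^{-2}$. For (iii), a given uninfected individual fails with probability at most $2^\Delta(B/g)^{\epsilon\Delta}$. This is $n^{-\omega(1)}$, because $B/g\to0$ and $\Delta\ge c\log_2n$. Union bounds complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Assume the three statements of Lemma~\ref{lem:events}. Write a feasible point of~(\ref{eq:lp}) as $z=x-u+w$, where $u\ge0$ is supported on $\mathcal{I}$ and $w\ge0$ is supported outside $\mathcal{I}$. A good uninfected individual lies in a negative pool, so $w$ is supported on bad vertices. By (i), $w$ vanishes at both endpoints of every edge in $\partial\mathcal{I}$. Let $\mathrm{TV}_{\mathcal{I}}(u)$ be the sum of $|u_j-u_{j'}|$ over the edges inside $\mathcal{I}$. Then
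\begin{equation}\label{eq:tvdiff}
\mathrm{TV}(z)-\mathrm{TV}(x)\ge\mathrm{TV}_{\mathcal{I}}(u)+\mathrm{TV}(w)-d_{max}\sum_{j\in\mathcal{D}}u_j.
\end{equation}

\emph{Step 1: the mass outside $\mathcal{I}$.} By (ii), each connected component $\mathcal{C}$ of the support of $w$ has fewer than $r$ vertices. Since $\mathcal{G}$ is connected, a path leads from a maximizer of $w$ in $\mathcal{C}$, through $\mathcal{C}$, to a vertex where $w=0$. The edges touching $\mathcal{C}$ therefore contribute at least $\max_{\mathcal{C}}w$ to $\mathrm{TV}(w)$. No edge touches two components, so
\begin{equation}\label{eq:w}
\mathrm{TV}(w)\ge\|w\|_1/r.
\end{equation}

\emph{Step 2: the good infected individuals.} If $j\in\mathcal{I}$ is uncovered in a layer, then it is the only infected member of its pool $i$. The constraint $M_{i,:}z\ge1$ reads $u_j\le M_{i,:}w$. Sum this inequality over all good $j\in\mathcal{I}$ and the layers in which they are uncovered. No pool is used twice, and every individual lies in $\Delta$ pools. Hence
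\begin{equation}\label{eq:good}
\sum_{j\in\mathcal{I}\text{ good}}u_j\le\|w\|_1/\alpha.
\end{equation}
The members of $\mathcal{D}$ are good by (i). Summing only over them and using (iii), we obtain
\begin{equation}\label{eq:boundary}
d_{max}\sum_{j\in\mathcal{D}}u_j\le\frac{d_{max}\epsilon}{\alpha}\|w\|_1=\frac{\|w\|_1}{2r}.
\end{equation}
Combining~(\ref{eq:tvdiff}),~(\ref{eq:w}) and~(\ref{eq:boundary}) gives
\begin{equation}\label{eq:S}
\mathrm{TV}(z)-\mathrm{TV}(x)\ge S,\qquad\text{where }S=\mathrm{TV}_{\mathcal{I}}(u)+\frac{\|w\|_1}{2r}.
\end{equation}

\emph{Step 3: the bad infected individuals.} Let $\mathcal{C}$ be a connected component of the set of bad infected vertices. It has fewer than $r$ members by (ii), so it has a neighbor $j_{\mathcal{C}}$ outside it. By (i), all its neighbors are infected. Hence $j_{\mathcal{C}}$ is good, and all edges touching $\mathcal{C}$ lie inside $\mathcal{I}$. For each $j\in\mathcal{C}$, the value $u_j$ is at most $u_{j_{\mathcal{C}}}$ plus the variation of $u$ over these edges. A good vertex serves as $j_{\mathcal{C}}$ for at most $d_{max}$ components. Summing over the components and using~(\ref{eq:good}), we get
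\begin{equation}\label{eq:u}
\|u\|_1\le r\,\mathrm{TV}_{\mathcal{I}}(u)+\frac{1+rd_{max}}{\alpha}\|w\|_1\le\frac{S}{2\gamma_0}.
\end{equation}

By~(\ref{eq:S}) and~(\ref{eq:u}), the objective of~(\ref{eq:lp}) at $z$ exceeds its value at $x$ by at least $S-\gamma\|u\|_1\ge S/2$. If $S=0$, then $w=0$ by~(\ref{eq:S}) and $u=0$ by~(\ref{eq:u}), so $z=x$. Since $x$ is feasible, it is the unique minimizer.
\end{proof}

\end{document}
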